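\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hyp}[theorem]{HYPOTHESIS}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\dif}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\err}{\operatorname{err}}

\title{Identification of the driving noise of an Ornstein--Uhlenbeck model
under fixed step size discrete observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let the solution of $\mathrm dZ_t=-\theta Z_t\dif t+\mathrm dG_t$, $Z_0=0$, be
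recorded at times $h,2h,\dots,nh$, where $G$ is a fractional, sub-fractional,
bi-fractional or similar Gaussian noise of known index $H$. We ask whether the
record reveals which noise drives it. If $H<\frac12$ it does not: the laws of the
infinite records are equivalent. If $H\ge\frac12$ they are singular. Both cases
are quantified by a Szeg\H{o} type formula whose remainder is bounded uniformly in
$n$ and in bounded $\theta h$. The information about the noise is an explicit
multiple of $\log N$, up to $O(1)$, where $N=n$ for $H\ge\frac12$ and
$N=\min\{n,(\theta h)^{-2/(1-2H)}\}$ for $H<\frac12$, $\theta h\le1$. The best
test between two noises has error of exact order
$N^{-\mathcal C}(1+\log N)^{-1/2}$, with $\mathcal C$ explicit. For $H>\frac12$
and unknown $\theta$, we construct moment estimators of the noise with a
Berry--Ess\'een bound $(\log n)^{-1/2}$, and an efficient estimator for the
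generalized fractional Brownian motion.
\end{abstract}

\noindent\emph{Keywords:} Fractional Ornstein--Uhlenbeck process; Sub-bifractional
Brownian motion; Equivalence of Gaussian measures; Lamperti transform; Szeg\H{o}
theorem; Berry--Ess\'een bound.

\noindent\emph{AMS Subject Classification:} 60G22, 60G30, 62M07, 62M09.

\section{Introduction and main results}

The Ornstein--Uhlenbeck model driven by a continuous centered Gaussian process $G$ is
\begin{equation}\label{ou}
\mathrm dZ_t=-\theta Z_t\dif t+\mathrm dG_t,\qquad Z_0=0 .
\end{equation}
Suppose that $Z_h,\dots,Z_{nh}$ are observed and that the step $h$ is fixed. When
$G$ is a fractional Brownian motion (fBm) $B$ with Hurst index $H$, Haress and Hu
\cite{HH} estimate the parameters by ergodic averages. Tang, Li, Yang, Yi and Chen
\cite{T} prove a Berry--Ess\'een bound, for $H<\frac34$, for the moment estimator
\begin{equation}\label{thetahat}
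\hat\theta_n=\Big(\frac1{H\Gamma(2H)n}\sum_{j=1}^nZ_{jh}^2\Big)^{-\frac1{2H}} .
\end{equation}
They go on to replace $B$ by several other noises of index $H$, and neither the
estimator nor its limit law changes.

This raises the question studied here: \emph{can any statistic tell these noises
apart, and how many observations does it need?} Under continuous observation the
answer is known. Two different $H$-self-similar Gaussian processes, one of which
has a trivial germ $\sigma$-field, already have singular laws on $[0,1]$
\cite[Theorem C.13]{Pic}. That argument uses arbitrarily small time scales, as do
the singularity proofs by quadratic variations \cite{PR}. A fixed step removes
these scales, and we know of no earlier answer in that setting.

As in \cite{T}, $H\in(0,1)$ is known. Let $R$ and $R^B$ be the covariance functions
of $G$ and $B$. For $K\in(0,2)$ and $H'=H/K$, put
\[
E_K(s,t)=\tfrac12\big[(s^{2H'}+t^{2H'})^K-s^{2H}-t^{2H}\big].
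\]
The four noises of \cite{T} can be written as follows.

\begin{example}\label{ex1}
The generalized fBm with parameters $(a,b)$ \cite{Zili} has $R=R^B-\lambda E_{2H}$,
where $\lambda=2ab/(a^2+b^2)\in[-1,1]$. The value $\lambda=0$ gives the fBm, and
$\lambda=1$ gives the sub-fractional Brownian motion.
\end{example}

\begin{example}\label{ex2}
The bi-fractional Brownian motion with $H'\in(0,1)$, $K\in(0,2)$ and $H=H'K<1$,
multiplied by $2^{(K-1)/2}$, has $R=R^B+E_K$. We always include this factor, which
gives $|t-s|^{2H}$ the same coefficient as in $R^B$.
\end{example}

\begin{example}\label{ex3}
The sub-bifractional Brownian motion with the same parameters has
$R=R^B+2E_K-E_{2H}$.
\end{example}

They all satisfy the hypothesis of \cite{CZ,T}, which we state in integrated form.

\begin{hyp}\label{hA}
$R(s,t)=R^B(s,t)+\int_0^s\int_0^t\Psi(u,v)\dif v\dif u$ for all $s,t\ge0$, where
$|\Psi(u,v)|\le C(uv)^{H-1}$.
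\end{hyp}

Write $P_n^G$ for the law of $(Z_{jh})_{1\le j\le n}$, and $P^G_\infty$ for the law
of the infinite sequence. Our first result decides when the noise can be detected.

\begin{theorem}\label{th1}
Let $\theta,h>0$ and let $G$ satisfy Hypothesis~\ref{hA}.
\begin{itemize}
\item[(i)] If $H<\frac12$, then $P^G_\infty$ and $P^B_\infty$ are equivalent.
\item[(ii)] If $H\ge\frac12$, $G$ is $H$-self-similar and $R\ne R^B$, then
$P^G_\infty$ and $P^B_\infty$ are singular.
\end{itemize}
\end{theorem}

\begin{remark}
For $H<\frac12$ there is thus no consistent test between two noises of this class,
and no consistent estimator of $\lambda$ or $K$, even if $\theta$ is known. The
cause is aliasing. The noises differ at low frequencies, where their spectrum is
small, and sampling folds high frequencies onto that region. See \cite[(16)]{Tsai}
for the folded spectrum in the stationary case.
\end{remark}

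Our second aim is to measure the information. If $G$ is $H$-self-similar, its
Lamperti transform $U_u=e^{-Hu}G_{e^u}$ is stationary. We write
\[
r(u)=\E[U_0U_u]=\frac1{2\pi}\int_\R e^{i\xi u}F(\xi)\dif\xi .
\]
For the fBm, with $c_H=\Gamma(2H+1)\sin(\pi H)/(2\pi)$, the spectral density is
\begin{equation}\label{FB}
F_B(\xi)=2c_H|\Gamma(-H+i\xi)|^2\cosh(\pi\xi)\asymp(1+|\xi|)^{-1-2H}.
\end{equation}

\begin{hyp}\label{hB}
$G$ is $H$-self-similar and $F=mF_B$, where $m\in C^2(\R)$ is strictly positive and
$|m(\xi)-1|+|m'(\xi)|+|m''(\xi)|\le C(1+|\xi|)^{-2}$.
\end{hyp}

We call $m$ the symbol of $G$. Lemma~\ref{lemA} computes it and verifies
Hypothesis~\ref{hB} for all parameters in Examples~\ref{ex1}--\ref{ex3}. In
Example~\ref{ex1},
\begin{equation}\label{mlambda}
m=1+\lambda g_H,\qquad g_H(\xi)=\frac{\cos\pi H}{\cosh\pi\xi}.
\end{equation}

Let $G^0,G^1$ satisfy Hypothesis~\ref{hB} with the same $H$ and with symbols
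$m_0,m_1$. Let $\delta=\theta h$. We now allow $\theta=0$, which means that the
noise itself is sampled. Define
\[
N=\begin{cases}n\wedge\big(1\vee\delta^{-\frac2{1-2H}}\big),&H<\frac12,\ \delta>0,\\
n,&\text{otherwise},\end{cases}
\qquad
\kappa=\begin{cases}\frac2\delta\tanh\frac\delta2,&H=\frac12,\ \delta>0,\\
1,&\text{otherwise},\end{cases}
\]
\[
\varrho=\frac{1+\kappa(m_1-1)}{1+\kappa(m_0-1)},\qquad
\mathcal J=\Big[\inf\frac{m_1}{m_0},\,\sup\frac{m_1}{m_0}\Big]\subset(0,\infty).
\]
The interval $\mathcal J$ contains $1$ and all values of $\varrho$. Let
$\Sigma^i$ be the covariance matrix of $P_n^{G^i}$, and let $\ell_1,\dots,\ell_n$ be
the eigenvalues of $(\Sigma^0)^{-1}\Sigma^1$.

\begin{theorem}\label{th2}
Fix $\delta_0>0$. All $\ell_j$ belong to $\mathcal J$. There is a constant $C$,
depending only on the two noises and on $\delta_0$, such that for all $n\ge1$,
$\delta\in[0,\delta_0]$ and $\chi\in C^2(\mathcal J)$ with $\chi(1)=0$,
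\begin{equation}\label{szego}
\Big|\sum_{j=1}^n\chi(\ell_j)-\frac{\log N}{2\pi}\int_\R\chi(\varrho(\xi))\dif\xi\Big|
\le C\|\chi\|_{C^2(\mathcal J)} .
\end{equation}
\end{theorem}

This determines how well the two noises can be tested against each other. Let
$\Lambda_n=\log(\mathrm dP_n^{G^1}/\mathrm dP_n^{G^0})$, and let $\err_n$ be the
smallest sum of the two error probabilities over all tests. Put
$\chi_\alpha(\ell)=\alpha\log\ell+\log(1-\alpha+\alpha/\ell)$ and
\[
\mathcal D=\frac1{4\pi}\int_\R(\varrho-1-\log\varrho),\qquad
\mathcal V=\frac1{4\pi}\int_\R(\varrho-1)^2,\qquad
\mathcal C=\max_{0\le\alpha\le1}\frac1{4\pi}\int_\R\chi_\alpha(\varrho).
\]
We write $d_{Kol}$ for the Kolmogorov distance.

\begin{theorem}\label{th3}
Suppose that $m_0\ne m_1$. The following hold uniformly in $n\ge1$ and
$\delta\in[0,\delta_0]$.
\begin{itemize}
\item[(i)] Under $P_n^{G^1}$, the relative entropy is
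$\E\Lambda_n=\mathcal D\log N+O(1)$, and for $N>1$,
\[
d_{Kol}\Big(\frac{\Lambda_n-\mathcal D\log N}{\sqrt{\log N}},\,
\mathcal N(0,\mathcal V)\Big)\le\frac C{\sqrt{\log N}} .
\]
\item[(ii)] $\err_n\asymp N^{-\mathcal C}(1+\log N)^{-1/2}$.
\end{itemize}
\end{theorem}

\begin{remark}
Let $H<\frac12$ and $0<\delta\le1$. The observations after the first
$\delta^{-2/(1-2H)}$ add only a bounded amount of relative entropy. With infinitely
many of them, the best error is of order
$\delta^{2\mathcal C/(1-2H)}(1+|\log\delta|)^{-1/2}$. For $\theta=0$ the error tends
to zero for every $H$. So the drift and the sampling are both needed for
Theorem~\ref{th1}(i).
\end{remark}

For $H>\frac12$ the noise can be estimated without knowing $\theta$. Let $\nu\ne0$
be an even finite signed measure on $\R$ with $\int|v|\,|\nu|(\mathrm dv)<\infty$,
and let $\hat\nu(\xi)=\int e^{i\xi v}\nu(\mathrm dv)$. We estimate
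$\tau=\int r\dif\nu$. For instance, the unit mass at $0$ gives $\tau=\E G_1^2$. With
$\hat\theta_n$ from \eqref{thetahat}, set
\[
\hat U_u=\one_{[0,\log n]}(u)\,\hat\theta_nh^{1-H}e^{-Hu}\sum_{1\le j\le e^u}Z_{jh},
\qquad
\hat\tau_n=\frac1{\log n}\iint\hat U_u\hat U_{u+v}\dif u\,\nu(\mathrm dv).
\]

\begin{theorem}\label{th4}
Let $H\in(\frac12,1)$ and $\theta,h>0$, and let $G$ satisfy Hypotheses~\ref{hA}
and~\ref{hB}. There is a constant $C$ such that for all $n\ge2$,
\[
d_{Kol}\Big(\sqrt{\log n}\,(\hat\tau_n-\tau),\,\mathcal N(0,\sigma_\nu^2)\Big)
\le\frac C{\sqrt{\log n}},\qquad \sigma_\nu^2=\frac1\pi\int_\R\hat\nu^2F^2 .
\]
\end{theorem}

A suitable choice of $\nu$ attains the information bound.

\begin{corollary}\label{cor}
In Example~\ref{ex1} with $H\ne\frac12$ and $\theta$ known, the Fisher information
of the sample about $\lambda$ is $I(\lambda)\log N+O(1)$, where
\[
I(\lambda)=\frac1{4\pi}\int_\R\frac{\cos^2\pi H}{(\cosh\pi\xi+\lambda\cos\pi H)^2}\dif\xi .
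\]
If $H>\frac12$ and $\theta,h>0$, there is an estimator $\hat\lambda_n$, which does
not use $\theta$, such that $\sqrt{\log n}\,(\hat\lambda_n-\lambda)$ converges in law
to $\mathcal N(0,1/I(\lambda))$ for every $\lambda\in[-1,1]$.
\end{corollary}

\begin{remark}
Take $G^0=B$ and $G^1$ from Example~\ref{ex1}. For $0<y<\pi$ we have
$\int_\R\log(1+\cos y/\cosh\pi\xi)\dif\xi=\frac\pi4-\frac{y^2}\pi$, so
Theorem~\ref{th2} gives
\begin{equation}\label{det}
\log\frac{\det\Sigma^1}{\det\Sigma^0}
=\Big(\frac18-\frac{\arccos^2(\lambda\cos\pi H)}{2\pi^2}\Big)\log N+O(1).
\end{equation}
For the sub-fractional noise, $\mathcal D=\frac{\cos\pi H}{4\pi}+\frac{4H^2-1}{16}$.
At $H=\frac34$ this is about $0.022$, and the leading term of the relative entropy
reaches $1$ only near $n=10^{20}$.
\end{remark}

The results closest to Theorem~\ref{th2} concern structured matrices. For
$\theta=0$, \eqref{det} compares a Toeplitz plus Hankel determinant with a Toeplitz
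one, and the cases $\lambda=\pm1$ are of the type treated in \cite{DIK}. Eigenvalue
densities of order $\log n$ were found for the Hilbert matrix by Widom \cite{W}, and
for other Hankel matrices by Fedele and Gebert \cite{FG}, whose exponent for the
Hilbert matrix has the same form as that in \eqref{det}. Our matrices need not have
such a structure. The main new step, Proposition~\ref{key}, shows that the sample
predicts $U_u$ almost exactly for $u\in[0,\log N]$ and hardly at all for other $u$.
This reduces the problem to truncated convolution operators, as in Kac \cite{Kac},
and we finish with the trace inequality of Laptev and Safarov \cite{LS}. The passage
to Theorem~\ref{th3}(ii) is the tilting argument of Bahadur and Rao \cite{BR}.

Section~\ref{s2} collects the tools. Theorem~\ref{th1} is proved in
Section~\ref{s3}, and the other results in Section~\ref{s4}. The computations for the
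examples are in the Appendix.

\section{Preliminaries}\label{s2}

Replacing $G_t$ by $h^{-H}G_{ht}$ preserves both hypotheses. So in all proofs we take
$h=1$ and $\theta=\delta$. Constants never depend on $n$. They do not depend on
$\delta\in[0,\delta_0]$ either, except in Section~\ref{s3} and in the statements
about estimators, where $\delta$ is fixed. Under Hypothesis~\ref{hB} they depend on
$m$ only through $\inf m$ and the constant in that hypothesis.

Let $f$ be a piecewise $C^1$ function on $\R$ with compact support in $[0,\infty)$.
Put $G(f)=-\int G_s\dif f(s)$ and $\hat f(x)=\int e^{ixs}f(s)\dif s$. The spectral
representation of the fBm reads
\begin{equation}\label{spec}
\langle f,g\rangle_B:=\E[B(f)B(g)]=c_H\int_\R\hat f(x)\overline{\hat g(x)}\,|x|^{1-2H}\dif x .
\end{equation}
Under Hypothesis~\ref{hA}, integration by parts gives
\begin{equation}\label{ipA}
\E[G(f)G(g)]=\langle f,g\rangle_B+\iint f(s)g(t)\Psi(s,t)\dif s\dif t .
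\end{equation}
Under Hypothesis~\ref{hB}, with $\tilde f(\xi)=-\int_{(0,\infty)}s^{H+i\xi}\dif f(s)$,
the identity $G_s=s^HU_{\log s}$ gives
\begin{equation}\label{ipB}
\E[G(f)G(g)]=\frac1{2\pi}\int_\R\tilde f\,\overline{\tilde g}\,mF_B\dif\xi,
\qquad\text{so that}\qquad \E G(f)^2\asymp\|f\|_B^2 .
\end{equation}

Let $\varphi(s)=\frac{\delta e^{\delta s}}{e^\delta-1}\one_{[0,1)}(s)$ and
$\varphi_j(s)=\varphi(s-j+1)$. Here and below, the case $\delta=0$ is understood as a
limit. We have $\int\varphi=1$, and \eqref{ou} yields
\begin{equation}\label{Y}
Y_j:=G(\varphi_j)=\frac\delta{1-e^{-\delta}}\,(Z_j-e^{-\delta}Z_{j-1}).
\end{equation}
This change of variables is invertible and does not involve the noise. It leaves the
$\ell_j$ unchanged. From now on the sample is $(Y_j)$, and $\Sigma^i$ denotes its
covariance matrix.

\begin{lemma}\label{lemw}
Let $f=\sum_{j=1}^nc_j\varphi_j$ and $p(x)=\sum_{j=1}^nc_je^{i(j-1)x}$. There is a
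function $w$, not depending on $f$, such that
\begin{equation}\label{w}
\|f\|_B^2=\int_{-\pi}^\pi|p|^2w\dif x,\qquad w(x)\asymp|x|^{1-2H}+\delta^2 .
\end{equation}
Moreover, for $y\ge1$ and $t\ge0$,
\begin{gather}
\int_{|x|>y}|\hat f|^2|x|^{1-2H}\dif x\le Cy^{-2H}\|f\|_B^2,\label{high}\\
\Big\|\one_{[0,t)}-\sum_{1\le j\le t}\varphi_j\Big\|_B\le1+C\delta\sqrt t .\label{approx}
\end{gather}
\end{lemma}

\begin{proof}
We have $\hat f=p\hat\varphi$ and
\[
|\hat\varphi(x)|^2=\frac{\omega(x)}{\delta^2+x^2},\qquad
\omega(x)=\delta^2+\frac{\delta^2\sin^2(x/2)}{\sinh^2(\delta/2)} .
\]
The function $\omega$ is $2\pi$-periodic, and $\omega\asymp\delta^2+x^2$ on
$[-\pi,\pi]$. By \eqref{spec}, the identity in \eqref{w} holds with
\[
w(x)=c_H\,\omega(x)\sum_{l\in\mathbb Z}\frac{|x+2\pi l|^{1-2H}}{\delta^2+(x+2\pi l)^2}.
\]
The term $l=0$ contributes $\asymp|x|^{1-2H}$, and the others together contribute
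$\asymp\delta^2+x^2$. This proves \eqref{w}, and also $\omega\le Cw$. For $y\ge\pi$,
the terms with $|x+2\pi l|>y$ contribute at most $Cy^{-2H}\omega(x)$. This proves
\eqref{high}, which is trivial for $1\le y\le\pi$.

The function $g=\varphi-\one_{[0,1)}$ has integral zero and total variation
$O(\delta)$ on $\R$. Hence $|\hat g(x)|\le C\delta(|x|\wedge|x|^{-1})$, and the
periodization of $|\hat g|^2|x|^{1-2H}$ is at most $C\delta^2$. Parseval's identity
gives $\|\sum_{j\le t}g(\cdot-j+1)\|_B^2\le C\delta^2t$. Since
$\|\one_{[\lfloor t\rfloor,t)}\|_B\le1$, \eqref{approx} follows.
\end{proof}

We use the Feldman--H\'ajek theorem in the following form \cite[Chapter III]{IR}.
Two centered Gaussian laws on $\R^{\mathbb N}$ are equivalent or singular. They are
equivalent if and only if their covariance forms define equivalent norms on the
finitely supported sequences, and the difference of the forms is given by a
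Hilbert--Schmidt operator on the completion.

Our normal approximations come from the next lemma.

\begin{lemma}\label{BE}
Let $Q=\mu_0+\sum_{j=1}^n\mu_j\zeta_j^2$, where the $\zeta_j$ are independent
standard normal variables. Suppose that $L>0$, $\max_{j\ge1}|\mu_j|\le C$,
$\E Q=dL+O(1)$ and $\operatorname{Var}Q=vL+O(1)$, with $v\asymp1$. Then
$d_{Kol}\big((Q-dL)/\sqrt L,\,\mathcal N(0,v)\big)\le C/\sqrt L$.
\end{lemma}

\begin{proof}
We may assume that $L$ is large. By the Berry--Ess\'een theorem for independent
summands, the standardized $Q$ is within
$C\sum_{j\ge1}|\mu_j|^3/(\sum_{j\ge1}\mu_j^2)^{3/2}\le C/\sqrt L$ of
$\mathcal N(0,1)$. The remaining shift is $O(L^{-1/2})$, and the remaining scale
factor is $1+O(L^{-1})$.
\end{proof}

\section{Proof of Theorem~\ref{th1}}\label{s3}

Here $\delta>0$ is fixed. By \eqref{ipA}, the covariance matrix of $(Y_j)_{j\ge1}$
is $T+D$, where
\[
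T_{jl}=\langle\varphi_j,\varphi_l\rangle_B,\qquad
D_{jl}=\iint\varphi_j(s)\varphi_l(t)\Psi(s,t)\dif s\dif t,\qquad
|D_{jl}|\le C(jl)^{H-1}.
\]

\subsection{Equivalence for $H<\frac12$}

By \eqref{w}, $T$ is bounded and boundedly invertible on $\ell^2$. Since
$\sum j^{2H-2}<\infty$, $D$ is Hilbert--Schmidt on $\ell^2$. Hypothesis~\ref{hA}
contains no lower bound on $R$, so nondegeneracy has to be proved.

\begin{proposition}\label{inj}
The operator $T+D$ is injective on $\ell^2$.
\end{proposition}

\begin{proof}
Let $(T+D)c=0$ with $c\in\ell^2$, and put $f_M=\sum_{j\le M}c_j\varphi_j$. Then
$\E G(f_M)^2\to0$. Fix an integer $k\ge1$. For $0<\varepsilon<\frac12$ let
\[
g=\one_{[k,k+\varepsilon)}-\one_{[k-\varepsilon,k)},\qquad
\Delta_\varepsilon(x)=|x+\varepsilon|^{2H}+|x-\varepsilon|^{2H}-2|x|^{2H}.
\]
The measure $\mathrm df_M$ has total mass zero, so the formula for $R^B$ gives
\[
\langle f_M,g\rangle_B=\tfrac12\int\Delta_\varepsilon(s-k)\dif f_M(s).
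\]
This measure consists of atoms at the integers and of a density, all bounded
uniformly in $M$. For $M>k$, its atom at $k$ is $\varphi(0)(c_{k+1}-e^\delta c_k)$.
Since $H<\frac12$,
\[
\Delta_\varepsilon(0)=2\varepsilon^{2H},\qquad
\sum_{j\ne0}|\Delta_\varepsilon(j)|\le C\varepsilon^2,\qquad
\int_\R|\Delta_\varepsilon|\le C\varepsilon^{1+2H}.
\]
The last term of \eqref{ipA} is at most
$C\varepsilon\sum_j|c_j|j^{H-1}\le C\varepsilon$ in absolute value. Therefore,
uniformly in $M>k$,
\[
\E[G(f_M)G(g)]=\varphi(0)(c_{k+1}-e^\delta c_k)\,\varepsilon^{2H}+O(\varepsilon).
\]
Let $M\to\infty$, divide by $\varepsilon^{2H}$, and let $\varepsilon\to0$. We get
$c_{k+1}=e^\delta c_k$ for every $k$. As $c\in\ell^2$, this forces $c=0$.
\end{proof}

By the Fredholm alternative, the nonnegative operator $T+D$ is boundedly invertible.
Both covariance norms are thus equivalent to the $\ell^2$ norm, and the
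Feldman--H\'ajek theorem gives (i).

\subsection{Singularity for $H\ge\frac12$}

Suppose that the laws are not singular. Then the form $D$ is given by a compact
operator on the $\|\cdot\|_B$-completion of the span of the $\varphi_j$. For $t>0$
put $f_{k,t}=k^{-H}\sum_{j\le kt}\varphi_j$. By \eqref{approx} and $H\ge\frac12$,
this sequence is bounded as $k\to\infty$. By \eqref{w}, for each $l$,
\[
|\langle f_{k,t},\varphi_l\rangle_B|
\le Ck^{-H}\int_{-\pi}^\pi(kt\wedge|x|^{-1})\,w(x)\dif x
=O\big(k^{-H}(k^{2H-1}+\log k)\big)\to0 .
\]
So $f_{k,t}\to0$ weakly, and compactness gives
$\iint f_{k,s}(u)f_{k,t}(v)\Psi(u,v)\dif u\dif v\to0$.

On the other hand, self-similarity implies $\Psi(ku,kv)=k^{2H-2}\Psi(u,v)$ almost
everywhere. If $\bar\varphi$ is the $1$-periodic extension of $\varphi$, the last
integral equals
\[
\int_0^{\lfloor ks\rfloor/k}\int_0^{\lfloor kt\rfloor/k}
\bar\varphi(ku)\bar\varphi(kv)\Psi(u,v)\dif v\dif u .
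\]
The functions $\bar\varphi(ku)\bar\varphi(kv)$ converge weak-$*$ to $1$ in
$L^\infty$, and $\Psi$ is integrable on $[0,s]\times[0,t]$. The limit is therefore
$R(s,t)-R^B(s,t)$. Hence $R=R^B$, a contradiction. \qed

\section{Proof of Theorems~\ref{th2}, \ref{th3} and~\ref{th4}}\label{s4}

Throughout this section, $L=\log N$.

\subsection{Prediction of the Lamperti transform from the sample}

Let $\Pi$ be the orthogonal projection of $L^2(\Omega)$ onto the span of
$Y_1,\dots,Y_n$.

\begin{proposition}\label{key}
Let $G$ satisfy Hypothesis~\ref{hB}. If $H\ne\frac12$ or $\delta=0$, then
\[
\int_\R\big\|\Pi U_u-\one_{[0,L]}(u)U_u\big\|_{L^2(\Omega)}\dif u\le C .
\]
\end{proposition}

\begin{proof}
\emph{Step 1: $u\in[0,L]$.} Since $e^u\le n$, \eqref{ipB} and \eqref{approx} give
\begin{equation}\label{inside}
\|U_u-\Pi U_u\|\le\Big\|U_u-e^{-Hu}\sum_{j\le e^u}Y_j\Big\|
\le C\big(e^{-Hu}+\delta e^{(\frac12-H)u}\big).
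\end{equation}
The integral over $[0,L]$ is bounded if $H>\frac12$ or $\delta=0$. It is also bounded
if $H<\frac12$, because then $\delta N^{\frac12-H}\le1\vee\delta_0$.

\emph{Step 2: low frequencies.} For $\|g\|_B=1$, let $\mu_g$ be the probability
measure $c_H|\hat g|^2|x|^{1-2H}\dif x$. Take $f$ and $p$ as in Lemma~\ref{lemw},
with $\|f\|_B=1$. We claim that, for some $\beta>0$ depending only on $H$,
\begin{equation}\label{low}
\mu_f(|x|<y)\le C(Ny)^\beta,\qquad 0<y\le1/N .
\end{equation}
Note that $|\hat f|\le|p|$. If $N<n$, then $H<\frac12$ and $\delta^{-2}\le N^{1-2H}$.
So \eqref{w} gives $\int_{-\pi}^\pi|p|^2\le CN^{1-2H}$, and \eqref{low} holds with
exponent $1-2H$.

If $N=n$, use the reproducing formula
$p(x)=\frac1{2\pi}\int_{-\pi}^\pi p(z)\sum_{j=0}^{n-1}e^{ij(x-z)}\dif z$. For
$|x|\le1/n$ the sum is at most $Cn/(1+n|z|)$ in modulus. The Cauchy--Schwarz
inequality and \eqref{w} give
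\[
|p(x)|^2\le C\int_{-\pi}^\pi|p(z)|^2|z|^{1-2H}\dif z
\int_\R\frac{n^2|z|^{2H-1}}{(1+n|z|)^2}\dif z\le Cn^{2-2H}.
\]
So \eqref{low} holds with exponent $2-2H$.

\emph{Step 3: $u\notin[0,L]$, for the fBm.} Let $t=e^u$,
$e_t=t^{-H}\one_{[0,t)}$ and $\rho_f(u)=\langle f,e_t\rangle_B$. Since
$|\hat e_t(x)|\le t^{-H}(t\wedge2|x|^{-1})$,
\[
\mu_{e_t}(|x|\le y)\le C(ty)^{2-2H},\qquad \mu_{e_t}(|x|\ge y)\le C(ty)^{-2H}.
\]
For every Borel set $A$, splitting the integral \eqref{spec} gives
$|\rho_f(u)|\le\mu_f(A)^{1/2}+\mu_{e_t}(A^c)^{1/2}$. For $t\le1$, take
$A=\{|x|>t^{-1/2}\}$ and use \eqref{high}. For $t\ge N$, take
$A=\{|x|<(Nt)^{-1/2}\}$ and use \eqref{low}. Together with $|\rho_f|\le1$, this shows
that for some $\gamma>0$ depending only on $H$,
\begin{equation}\label{eps}
|\rho_f(u)|\le C\epsilon(u),\qquad
\epsilon(u):=e^{-\gamma\operatorname{dist}(u,[0,L])},\qquad u\in\R .
\end{equation}

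\emph{Step 4: $u\notin[0,L]$, for a general noise.} Write
$m(\xi)-1=\int e^{i\xi v}k(v)\dif v$. By Plancherel's theorem
$(1+v^2)k\in L^2$, hence $\int(1+|v|)|k(v)|\dif v\le C$. From \eqref{ipB},
\[
\E[G(f)U_u]=\rho_f(u)+\int k(v)\rho_f(u-v)\dif v,\qquad \E G(f)^2\ge c>0 .
\]
Taking the supremum over $f$ and using \eqref{eps}, we obtain
$\|\Pi U_u\|\le C(\epsilon+|k|*\epsilon)(u)$. Finally,
$\int_{u\notin[0,L]}\epsilon(u-v)\dif u\le|v|+2/\gamma$ for every $v$. So
$\int_{u\notin[0,L]}\|\Pi U_u\|\dif u\le C$.
\end{proof}

\subsection{Trace estimates}

Let $\mathcal K$ be the complex space $L^2(\R,\mathrm d\xi/2\pi)$. By \eqref{ipB},
$G(f)\mapsto\tilde f\sqrt F$ is an isometry into $\mathcal K$, and it sends $U_u$ to
$a_u(\xi)=e^{iu\xi}\sqrt{F(\xi)}$. We identify a bounded function with the
corresponding multiplication operator. We write $(a\otimes b)g=\langle g,b\rangle a$,
and $\|\cdot\|_1$ for the trace norm.

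Call a real even function $q$ \emph{admissible} if $q,q'\in L^2$ and
$q/\sqrt F\in L^2\cap L^\infty$. For such $q$ put
\[
b_u(\xi)=e^{iu\xi}q(\xi)/\sqrt{F(\xi)},\qquad S_q=\int_0^La_u\otimes b_u\dif u .
\]
The norm $\|b_u\|$ does not depend on $u$. Plancherel's theorem gives, in the weak
sense,
\begin{equation}\label{resol}
q=\int_\R a_u\otimes b_u\dif u .
\end{equation}

\begin{proposition}\label{trace}
Let $q$ be admissible, and let $M$ be an operator on $\mathcal K$ with
$\|M-S_q\|_1\le C$. Then
\[
\|M\|=O(1),\qquad \tr M=\frac L{2\pi}\int q+O(1),\qquad
\tr M^2=\frac L{2\pi}\int q^2+O(1).
\]
The bounds depend on $q$ only through the norms in the definition of admissibility.
\end{proposition}

\begin{proof}
The Cauchy--Schwarz inequality in $u$ and Plancherel's theorem give
$\|S_q\|\le\|\sqrt F\|_\infty\|q/\sqrt F\|_\infty$. So it is enough to treat
$M=S_q$. We have $\langle a_u,b_v\rangle=\check q(u-v)$, where
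$\check q(v)=\frac1{2\pi}\int e^{i\xi v}q(\xi)\dif\xi$ is real and even. Hence
$\tr S_q=L\check q(0)$ and
\[
\tr S_q^2=\int_\R(L-|v|)_+\,\check q(v)^2\dif v
=\frac L{2\pi}\int q^2+O\Big(\int|v|\,\check q(v)^2\dif v\Big).
\]
The last integral is at most $\|q\|_{L^2}\|q'\|_{L^2}$.
\end{proof}

\subsection{Proofs of the main theorems}

\noindent{\bf Proof of Theorem~\ref{th2}.}
By \eqref{ipB}, $\inf(m_1/m_0)\,\Sigma^0\le\Sigma^1\le\sup(m_1/m_0)\,\Sigma^0$. So
$\ell_j\in\mathcal J$. We may assume that $\|\chi\|_{C^2(\mathcal J)}\le1$.

\emph{Case 1: $H\ne\frac12$ or $\delta=0$.} Here $\varrho=m_1/m_0$. Take $F=m_0F_B$,
and let $P$ be the orthogonal projection of $\mathcal K$ onto the span of the vectors
$\tilde\varphi_j\sqrt F$, $j\le n$. By \eqref{ipB}, the $\ell_j$ are the eigenvalues
of $P\varrho P$ on the range of $P$. Let $v_j$ be orthonormal eigenvectors.

For admissible $q$, \eqref{resol} and Proposition~\ref{key}, applied to $G^0$, give
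\[
\|Pq-S_q\|_1\le\|b_0\|\int_\R\|Pa_u-\one_{[0,L]}(u)a_u\|\dif u\le C .
\]
So Proposition~\ref{trace} applies to $M=Pq$. By \eqref{FB} and Hypothesis~\ref{hB},
the functions $q_0=\varrho-1$, $q_0^2$ and $\chi(\varrho)$ are admissible, with
bounded norms. Therefore
\begin{equation}\label{two}
\tr(P\chi(\varrho))=\frac L{2\pi}\int\chi(\varrho)+O(1),\qquad
\tr(Pq_0^2)-\tr\big((Pq_0)^2\big)=O(1).
\end{equation}

We now argue as in \cite{LS}. By Taylor's formula,
\[
|\chi(\varrho)-\chi(\ell_j)-\chi'(\ell_j)(\varrho-\ell_j)|\le\tfrac12(\varrho-\ell_j)^2 .
\]
Integrate against $|v_j|^2\dif\xi/2\pi$. The linear term vanishes, because
$\langle\varrho v_j,v_j\rangle=\ell_j$. Summing over $j$ gives
\[
\Big|\tr(P\chi(\varrho))-\sum_j\chi(\ell_j)\Big|
\le\tfrac12\sum_j\big[\langle q_0^2v_j,v_j\rangle-(\ell_j-1)^2\big]
=\tfrac12\big[\tr(Pq_0^2)-\tr\big((Pq_0)^2\big)\big].
\]
With \eqref{two}, this proves \eqref{szego}.

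\emph{Case 2: $H=\frac12$ and $\delta>0$.} Take $F=F_B$, and define
$T_\delta:\mathcal K\to\mathbb C^n$ by
$T_\delta g=(\langle g,\tilde\varphi_j\sqrt{F_B}\rangle)_{j\le n}$. Let $T_0$ be the
same map for $\delta=0$. Now $\langle\cdot,\cdot\rangle_B$ is the $L^2$ inner
product, and $\int\varphi^2=1/\kappa$. Hence $T_\delta T_\delta^*=\kappa^{-1}I$ and
\[
\kappa\Sigma^i=I+\kappa T_\delta(m_i-1)T_\delta^* .
\]
We compare this with $\bar\Sigma^i=I+\kappa T_0(m_i-1)T_0^*$. The latter is the
covariance matrix, at $\delta=0$, for the independent sum
$\sqrt{1-\kappa}\,B+\sqrt\kappa\,G^i$. That noise has symbol $1+\kappa(m_i-1)$ and
satisfies Hypothesis~\ref{hB} uniformly in $\kappa$. By Case 1, the eigenvalues
$\bar\ell_j\in\mathcal J$ of $(\bar\Sigma^0)^{-1}\bar\Sigma^1$ satisfy \eqref{szego}.

We have $(T_\delta a_u)_j=e^{-u/2}\int_0^{e^u}\varphi_j$. Since $\int\varphi_j=1$ for
every $\delta$, the vector $(T_\delta-T_0)a_u$ has at most one nonzero entry, and its
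norm is at most $Ce^{-|u|/2}$. By \eqref{resol},
$\|(T_\delta-T_0)(m_i-1)\|_1\le C$. Hence $\|\kappa\Sigma^i-\bar\Sigma^i\|_1\le C$.

The spectra of $\kappa\Sigma^i$ and $\bar\Sigma^i$ lie in $[\inf m_i,\sup m_i]$. On
such matrices, $A\mapsto A^{-1/2}=\frac1\pi\int_0^\infty(A+s)^{-1}s^{-1/2}\dif s$ is
Lipschitz in the trace norm, by the resolvent identity. So the symmetric matrices
$(\Sigma^0)^{-1/2}\Sigma^1(\Sigma^0)^{-1/2}$ and
$(\bar\Sigma^0)^{-1/2}\bar\Sigma^1(\bar\Sigma^0)^{-1/2}$ differ by $O(1)$ in the trace
norm. By Lidskii's inequality, their ordered eigenvalues satisfy
$\sum_j|\ell_j-\bar\ell_j|\le C$. This proves \eqref{szego}. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{th3}.}
After a linear change of variables, the sample consists of independent centered
normal variables $y_j$, with variance $1$ under $P_n^{G^0}$ and $\ell_j$ under
$P_n^{G^1}$. Then
\[
\Lambda_n=\tfrac12\sum_j\big[(1-\ell_j^{-1})y_j^2-\log\ell_j\big].
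\]
Under $P_n^{G^1}$ its mean is $\frac12\sum(\ell_j-1-\log\ell_j)$ and its variance is
$\frac12\sum(\ell_j-1)^2$. Since $m_0\ne m_1$ and $\kappa\asymp1$, we have
$\mathcal V\asymp1$. So (i) follows from Theorem~\ref{th2} and Lemma~\ref{BE}.

For (ii), let $0\le\alpha\le1$ and
\[
\psi_n(\alpha)=\log\int e^{\alpha\Lambda_n}\dif P_n^{G^0}=-\tfrac12\sum_j\chi_\alpha(\ell_j),
\qquad \psi(\alpha)=-\frac1{4\pi}\int\chi_\alpha(\varrho).
\]
Theorem~\ref{th2} gives $\psi_n^{(k)}=L\psi^{(k)}+O(1)$ for $k=0,1,2$, uniformly in
$\alpha$. Also $\psi(0)=\psi(1)=0$ and $\psi''\asymp\mathcal V\asymp1$. Hence the
minimizer $\alpha$ of $\psi$ stays away from $0$ and $1$, and
$\psi(\alpha)=-\mathcal C$, $\psi'(\alpha)=0$. For this $\alpha$ define
$\mathrm dP_*=e^{\alpha\Lambda_n-\psi_n(\alpha)}\dif P_n^{G^0}$. By the
Neyman--Pearson lemma,
\[
\err_n=\int(1\wedge e^{\Lambda_n})\dif P_n^{G^0}
=e^{\psi_n(\alpha)}\,\E_*\big[e^{-\alpha\Lambda_n}\wedge e^{(1-\alpha)\Lambda_n}\big],
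\qquad e^{\psi_n(\alpha)}\asymp N^{-\mathcal C}.
\]

Under $P_*$ the $y_j$ are independent centered normal variables with bounded
variances. The variable $\Lambda_n$ has mean $\psi_n'(\alpha)=O(1)$ and variance
$L\psi''(\alpha)+O(1)$. For bounded $L$, Chebyshev's inequality shows that the last
expectation is $\asymp1$. For large $L$, Lemma~\ref{BE} shows that $\Lambda_n$ falls
in any interval of length one with probability at most $C/\sqrt L$. It also shows
that $P_*(|\Lambda_n|\le A)\ge1/\sqrt L$ for a sufficiently large constant $A$ and
all large $L$. The integrand is positive and decays exponentially in $|\Lambda_n|$,
so the expectation is $\asymp L^{-1/2}$. \qed

\medskip\noindent{\bf Proof of Theorem~\ref{th4}.}
Now $L=\log n$ and $\theta=\delta$ is fixed. We first bound the error of
$\hat\theta_n$. The solution of \eqref{ou} driven by $B$ is
$X_t=\bar X_t-e^{-\theta t}\bar X_0$, where $\bar X$ is stationary, with variance
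$a=H\Gamma(2H)\theta^{-2H}$ and covariance $O((1+|t|)^{2H-2})$
\cite[Theorem 2.3]{CKM}. By \eqref{ipA}, $|\E Z_jZ_l-\E X_jX_l|\le C(jl)^{H-1}$. Thus
\begin{equation}\label{covZ}
|\E Z_j^2-a|\le Cj^{2H-2},\qquad
|\E Z_jZ_l|\le C(1+|j-l|)^{2H-2}+C(jl)^{H-1}.
\end{equation}
Since $\operatorname{Cov}(Z_j^2,Z_l^2)=2(\E Z_jZ_l)^2$, we get
$\E(\frac1n\sum_{j\le n}Z_j^2-a)^2\le Cn^{2H-2}$. By Chebyshev's inequality,
\begin{equation}\label{plug}
\mathbb P\big(|\hat\theta_n^2/\theta^2-1|>L^{-2}\big)\le CL^4n^{2H-2}.
\end{equation}

Let $U^*_u$ be $\hat U_u$ with $\theta$ in place of $\hat\theta_n$, and let
$Q=\iint U^*_uU^*_{u+v}\dif u\,\nu(\mathrm dv)$. Then
$\hat\tau_n=(\hat\theta_n/\theta)^2Q/L$. Summing \eqref{Y} gives
\[
\sum_{j\le k}Y_j=\delta\sum_{j\le k}Z_j+\frac\delta{e^\delta-1}Z_k .
\]
By \eqref{inside} and \eqref{covZ}, it follows that
\begin{equation}\label{Ustar}
\|U^*_u-U_u\|_{L^2(\Omega)}\le Ce^{-(H-\frac12)u},\qquad 0\le u\le L .
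\end{equation}

Let $a_u^*\in\mathcal K$ be the image of $U_u^*$, and put
$M=\iint a^*_u\otimes a^*_{u+v}\dif u\,\nu(\mathrm dv)$. This operator has rank at most
$n$, and it is self-adjoint because $\nu$ is even. If $\mu_j$ are its eigenvalues,
then $Q=\sum\mu_j\zeta_j^2$ with independent standard normal $\zeta_j$.

The function $q=\hat\nu F$ is admissible. Indeed, $\hat\nu$ and $\hat\nu'$ are
bounded, and $F_B'\in L^2$ because the Lamperti covariance of $B$ decays
exponentially. For this $q$ we have $b_u=\int a_{u+v}\,\nu(\mathrm dv)$. By
\eqref{Ustar}, replacing $a_u^*$ by $\one_{[0,L]}(u)a_u$ in both factors changes $M$
by $O(1)$ in the trace norm. Dropping the restriction $u+v\in[0,L]$ then changes it
by at most $r(0)\int|v|\,|\nu|(\mathrm dv)$, and produces $S_q$. By
Proposition~\ref{trace},
\begin{equation}\label{momQ}
\max_j|\mu_j|\le C,\qquad \E Q=\tau L+O(1),\qquad
\operatorname{Var}Q=\sigma_\nu^2L+O(1).
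\end{equation}
Lemma~\ref{BE} gives the asserted bound with $Q/L$ in place of $\hat\tau_n$. Finally,
$\mathbb P(|Q|>L^2)\le CL^{-2}$. Together with \eqref{plug}, this shows that
$\sqrt L\,|\hat\tau_n-Q/L|\le L^{-1/2}$ outside an event of probability $O(L^{-2})$.
The theorem follows. \qed

\medskip\noindent{\bf Proof of Corollary~\ref{cor}.}
Let $G^0=B$ and let $G^1$ be the sub-fractional Brownian motion. At parameter
$\lambda$, the variables $y_j$ from the proof of Theorem~\ref{th3} are independent
with variances $1+\lambda(\ell_j-1)$. The Fisher information is therefore
\[
\frac12\sum_j\frac{(\ell_j-1)^2}{(1+\lambda(\ell_j-1))^2}.
\]
On $\mathcal J$ we have $|\ell-1|\le|\cos\pi H|<1$. So Theorem~\ref{th2} and
\eqref{mlambda} give the first statement.

The estimator is built in two steps. For $z\in[-1,1]$ define $\nu_z$ by
\[
\hat\nu_z=\frac{g_H}{2I(z)(1+zg_H)^2F_B}.
\]
This is a smooth curve in the Schwartz space. Let $\tau_z(\lambda)$, $\hat\tau_{n,z}$
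and $Q_z$ be the quantities of Theorem~\ref{th4} and its proof for $\nu=\nu_z$. By
\eqref{mlambda}, $\tau_z(\lambda)=\tau_z(0)+\lambda$, and for $z=\lambda$ the limit
variance is $1/I(\lambda)$. Let $z_n$ be the point of $[-1,1]$ closest to
$\hat\tau_{n,0}-\tau_0(0)$, and set
\[
\hat\lambda_n=\hat\tau_{n,z_n}-\tau_{z_n}(0).
\]
By Theorem~\ref{th4}, $z_n\to\lambda$ in probability.

Put $\eta_n(z)=\sqrt L\,(Q_z/L-\tau_z(\lambda))$. Applying \eqref{momQ} to $\nu_z$ and
to $\partial_z\nu_z$ gives $\sup_n\E\int_{-1}^1(\eta_n^2+(\eta_n')^2)\dif z<\infty$.
Hence $\sup_z|\eta_n(z)|=O_P(1)$, and
$|\eta_n(z_n)-\eta_n(\lambda)|\le|z_n-\lambda|^{1/2}O_P(1)$. With \eqref{plug}, we get
$\sqrt L(\hat\lambda_n-\lambda)=\eta_n(\lambda)+o_P(1)$. By \eqref{momQ} and
Lemma~\ref{BE}, this converges in law to $\mathcal N(0,1/I(\lambda))$. \qed

\section{Appendix}

For completeness we derive \eqref{FB}. Put $g(v)=e^{-Hv}(e^{ie^v}-1)$. The
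substitution $|x|=e^v$ in \eqref{spec} shows that the Lamperti covariance of $B$ is
$2c_H\operatorname{Re}\int g(v+u)\overline{g(v)}\dif v$. With $z=-H+i\xi$,
\[
\hat g(\xi)=\int_0^\infty(e^{ix}-1)x^{z-1}\dif x=\Gamma(z)e^{i\pi z/2}.
\]
So $F_B(\xi)=c_H(|\hat g(\xi)|^2+|\hat g(-\xi)|^2)$, which is the formula in
\eqref{FB}. Its order of magnitude follows from Stirling's formula.

The next lemma treats the examples. The Lamperti spectrum of the bi-fractional
Brownian motion was studied in \cite{LV}, and the series expansion used below goes
back to \cite{HV}.

\begin{lemma}\label{lemA}
Let
\[
q_K(\xi)=\frac{\big|\Gamma\big(-\frac K2+\frac{i\xi}{2H'}\big)\big|^2}
{4H'\,\Gamma(-K)\,F_B(\xi)},\qquad H'=\frac HK,
\]
with $q_1=0$. Then $q_{2H}=-g_H$. The noises of Examples~\ref{ex1}, \ref{ex2}
and~\ref{ex3} satisfy Hypotheses~\ref{hA} and~\ref{hB}. Their symbols are
$1+\lambda g_H$, $1+q_K$ and $1+2q_K+g_H$, respectively.
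\end{lemma}

\begin{proof}
Write $S=|s|^{2H'}+|t|^{2H'}$. For $s,t>0$ we have
$\partial_s\partial_tE_K=2(H')^2K(K-1)S^{K-2}(st)^{2H'-1}$. Since $S\ge2(st)^{H'}$
and $K<2$, Hypothesis~\ref{hA} holds.

The Lamperti transform of $E_K$ is $\frac12(2\cosh H'u)^K-\cosh Hu$. For
$\operatorname{Re}z>0$, the beta integral gives
\[
\int_\R e^{i\xi u}\big[(2\cosh H'u)^{-z}-e^{-zH'|u|}\big]\dif u
=\frac{\Gamma(\frac z2+\frac{i\xi}{2H'})\Gamma(\frac z2-\frac{i\xi}{2H'})}{2H'\Gamma(z)}
-\frac{2zH'}{(zH')^2+\xi^2}.
\]
The left side is analytic for $\operatorname{Re}z>-2$, so the identity holds at
$z=-K$. Subtract the Fourier transform $2H/(H^2+\xi^2)$ of $e^{-H|u|}$ and divide by
$2$. This shows that $E_K$ contributes $q_KF_B$ to the spectral density. The
reflection formula gives $q_{2H}=-g_H$, and the three symbols follow.

By Stirling's formula, $q_K$ extends analytically to a strip around $\R$ and decays
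exponentially there. By Cauchy's estimates, its derivatives also decay exponentially.
It remains to prove that $m>0$. This is clear in Example~\ref{ex1}, since $|g_H|<1$.
It is also clear for $K\ge1$, since then $q_K\ge0$.

Let $K<1$, and let $R'$ be the covariance of the two-sided fBm of index $H'$. Write
$1-(1-x)^K=\sum_{j\ge1}\beta_jx^j$ for $|x|\le1$, where all $\beta_j>0$. For
$s,t\ne0$,
\[
R_*(s,t):=\tfrac12\big(S^K-|t-s|^{2H}\big)=\tfrac12\sum_{j\ge1}\beta_j(2R'(s,t))^jS^{K-j}.
\]
Each term is a positive definite kernel, because
$S^{K-j}=\Gamma(j-K)^{-1}\int_0^\infty e^{-yS}y^{j-K-1}\dif y$. Each term is also
invariant under $(s,t)\mapsto(-s,-t)$. The covariances in Examples~\ref{ex2}
and~\ref{ex3} are $R_*(s,t)$ and $R_*(s,t)+R_*(s,-t)$, for $s,t>0$. So each of them,
minus its term $j=1$, is positive definite.

That term is $KS^{K-1}$ times the covariance of the fractional, respectively
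sub-fractional, Brownian motion of index $H'$. Its Lamperti spectral density is the
convolution of a nonzero finite measure with a bounded, continuous, strictly positive
function. It is therefore continuous and strictly positive. Since $F$ is continuous
and dominates it, $m>0$.
\end{proof}

\end{document}
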